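# Group Permutation Tests Beyond Exchangeability: Dimension-Free Validity, Sharp Error Rates, and Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Type I error of permutation tests for one coefficient in the fixed-design model $Y=Z\beta+bX+\epsilon$ when the noise is heteroskedastic or dependent. Existing finite-sample guarantees add a total variation distance to the nominal level. They become vacuous as $n$ grows, even when the variances differ by one percent. We prove bounds that hold uniformly over sample sizes, designs and permutation groups.

For Gaussian noise whose covariance is within a factor $\kappa^2$ of an invariant one, the worst-case error of the cyclic, residual and permutation-augmented tests at level $\alpha$ is $\Phi(\Phi^{-1}(\alpha)/\kappa)$, up to a factor of at most $e$. The same rate holds for a class of skewed, heavy-tailed and dependent noise that contains every exchangeable law. For independent symmetric errors of any shape whose marginal likelihood ratios are at most $\Gamma=2^j$, the error is at most $e\,\alpha^{1/\Gamma}$, and this exponent is sharp. The proofs replace the rejection region by a random convex cone and then compare probabilities of convex sets. The bounds give valid $p$-values for existing tests without changing their statistics.

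## 1 Introduction

Permutation tests are attractive in regression because their level is guaranteed at the sample size in hand. The guarantee rests on a symmetry of the noise, and in applications this symmetry is approximate: batches differ in variance, and neighboring measurements are correlated. We ask how much of the guarantee survives. Consider the model

$$Y=Z\beta+bX+\epsilon, \tag{1}$$

with fixed $Z\in\mathbb R^{n\times p}$ and $X\in\mathbb R^n$, and the hypothesis $H_0:b=0$. Let $G$ be a nontrivial group of permutation matrices, which may depend on $(X,Z)$. Exact tests rely on the following condition, which holds for every $G$ when the noise is exchangeable.

**Assumption 1** (Invariant noise). $g\epsilon\overset d=\epsilon$ for all $g\in G$.

Under Assumption 1, the cyclic permutation test (CPT) of Lei and Bickel (2021) and the residual permutation test (RPT) of Wen, Wang and Wang (2025) have level $\alpha$. The permutation-augmented test (PALMRT) of Guan (2024) has level $2\alpha$. Li, Zhou and Zhang (2026) extend CPT and PALMRT to arbitrary groups. Adapting the argument of Barber et al. (2023), they also show that without Assumption 1,

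$$P(\text{reject})\le c\alpha+\frac1{|G|}\sum_{g\in G}d_{TV}(\epsilon,g\epsilon), \tag{2}$$

with $c=1$ for CPT and $c=2$ for PALMRT.

The last term accumulates over observations. Take twenty equal batches of independent Gaussian errors, let $G$ rotate the batches, and raise the variance of one batch by one percent. As the batches grow, every distance with $g\ne I$ tends to one, and (2) says nothing. Li, Zhou and Zhang leave open the search for a less conservative discrepancy. This raises three questions:

1. Does a bounded departure from exchangeability have a bounded effect, whatever the design and the group?
2. How large is the worst effect?
3. How should a $p$-value be corrected for it?

First, we show that the Type I error depends on the noise only through probabilities of convex sets (Theorem 1). Total variation compares two laws on all events, including events such as a large sum of squares in one batch, which these tests do not use.

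Second, we compare such probabilities without any dependence on dimension. If $\epsilon\sim N(0,\Sigma)$ and $\Sigma_0\preceq\Sigma\preceq\kappa^2\Sigma_0$ for an invariant covariance $\Sigma_0$, then for $\alpha\le1/2$

$$\Phi(-z_\alpha/\kappa)\ \le\ \sup P(\text{reject})\ \le\ e\,\Phi(-z_\alpha/\kappa). \tag{3}$$

The supremum runs over all $n$, $p$, designs, groups and such covariances. Theorems 3 and 5 prove (3) and its analogue for non-Gaussian noise. The upper bound in the non-Gaussian case rests on Theorem 2: among convex sets of given Gaussian measure, half-spaces are the easiest to reach for a martingale with bounded volatility. Theorem 4 treats symmetric errors with no Gaussian structure and no moments.

Finally, we turn these bounds into corrected $p$-values and give examples that show why the hypotheses are needed. To our knowledge these are the first finite-sample guarantees for these tests that remain informative, uniformly over designs, under a fixed amount of heteroskedasticity or dependence.

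Section 2 reviews the three tests. Section 3 gives the reduction to convex sets. Section 4 contains the error bounds, their sharpness and the calibration. Section 5 concludes. The literature review and all proofs are in the supplement.

**Notation.** $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\gamma$ for standard Gaussian measure and $\xi$ for a standard Gaussian vector independent of everything else. $H^{A}$ is the projection onto the column space of $A$, and $\circ$ is the entrywise product. Throughout, $0<\alpha\le1/2$.

## 2 Preliminaries

We use the one-sided forms of the tests, as in Li, Zhou and Zhang (2026). Two-sided tests follow by applying them to $X$ and $-X$, and confidence sets by applying them to $Y-b_0X$. Each test specifies, for every $g\in G$, a set $C_g$ of responses for which the observed ordering beats $g$. Its $p$-value is

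$$\hat p=\frac1{|G|}\sum_{g\in G}\mathbb 1\{Y\notin C_g\}. \tag{4}$$

### 2.1 Cyclic permutation test (CPT)

Choose $\eta$ with $Z^T(\eta-g\eta)=0$ for all $g$, and put $C_g=\{y:(\eta-g\eta)^Ty>0\}$. When $Z$ is an intercept and $\eta=X$, this is the classical Fisher–Pitman test.

### 2.2 Residual permutation test (RPT)

Let $v_g=(I-H^{(Z,gZ)})X$ and $f(y)=\min_{g\ne I}v_g^Ty$. Put $C_I=\emptyset$, and $C_g=\{y:f(y)>v_{g^{-1}}^Tg^{-1}y\}$ for $g\neq I$.

### 2.3 Permutation-augmented linear model regression test (PALMRT)

Let $a_g=(I-H^{(Z,gZ)})(X-gX)$ and $C_g=\{y:a_g^Ty>0\}$.

When $G$ is large, one draws $g_1,\dots,g_K$ independently and uniformly from $G$ and uses

$$\hat p=\frac{1+\sum_{k=1}^K\mathbb 1\{Y\notin C_{g_k}\}}{K+1}. \tag{5}$$

We write $\alpha_0$ for the lower limit of $\hat p$, which is $1/|G|$ in (4) and $1/(K+1)$ in (5).

## 3 From group permutations to convex sets

**Definition 1.** A *comparison* is a family $(C_g)_{g\in G}$ of open subsets of $\mathbb R^n$ such that, for all $g$,

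$$C_g\cap gC_{g^{-1}}=\emptyset\qquad\text{and}\qquad C_g+\operatorname{span}(Z)=C_g. \tag{6}$$

It is *convex* if each $C_g$ is a convex cone that does not contain $0$. It is *linear* if each $C_g$ has the form $\{y:a_g^Ty>0\}$.

The first condition in (6) says that two orderings cannot beat each other. The second lets us replace $Y$ by $\epsilon$ under $H_0$.

CPT and PALMRT are linear comparisons, since in both cases $ga_{g^{-1}}=-a_g$. RPT is a convex comparison, since $f$ is concave and $y\in C_g$ implies $f(y)>f(g^{-1}y)$.

**Theorem 1.** Let $(C_g)$ be a comparison, and let $h:[0,1]\to[0,\infty)$ be concave and nondecreasing. Suppose that some $\epsilon^\circ$ satisfying Assumption 1 obeys

$$P(\epsilon\in C)\le h\big(P(\epsilon^\circ\in C)\big) \tag{7}$$

for every intersection $C$ of one or more of the sets $C_g$. Then under $H_0$, for both (4) and (5),

$$P(\hat p\le\alpha)\le e\,h(\alpha)\qquad\text{and}\qquad P(\hat p=\alpha_0)\le h(\alpha_0). \tag{8}$$

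When (8) holds, we say that the test has *profile* $h$.

*Proof sketch.* The region $\{\hat p\le\alpha\}$ need not be convex. However, a response in this region beats about $1/\alpha$ randomly drawn group elements with probability at least $1/e$. For a convex comparison, the responses that beat all of the drawn elements form a convex cone. Under invariance this cone has average probability at most about $\alpha$, because a tournament has at most one player who beats all the others.

## 4 Relaxing exchangeability to bounded distortion

### 4.1 Heteroskedastic and dependent noise

We model the noise as an arbitrary invariant vector whose Gaussian part has been distorted.

**Assumption 2** (Distortion at most $\kappa$). The noise has the law of $m+SM_1$, where:

1. $(M_t)_{0\le t\le1}$ is a continuous $(\mathcal F_t)$-martingale in $\mathbb R^n$ with $M_0=0$, $d\langle M\rangle_t=A_t\,dt$ and $I\preceq A_t\preceq\kappa^2I$;
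2. the vector $m$ and the $n\times n$ matrix $S$ are $\mathcal F_0$-measurable, and $m+S\xi$ satisfies Assumption 1.

Every invariant noise has $\kappa=1$, by taking $S=0$. No moments of $m$ or $S$ are required. The martingale is only a device for covering several kinds of noise at once.

**Proposition 1.** Let $(m,S)$ be such that $m+S\xi$ is invariant. Let $\zeta$ have mean zero and be independent of $(m,S)$. Then $m+S\zeta$ satisfies Assumption 2 in each of the following cases.

- (a) $\zeta$ has the law of $T(\xi)$, where $T$ is $\kappa$-Lipschitz and $\langle T(x)-T(y),x-y\rangle\ge\|x-y\|^2$ for all $x,y$.
- (b) The $\zeta_i$ are independent with distribution functions $F_i$, and each $F_i^{-1}(\Phi(\cdot))$ has slope in $[1,\kappa]$.
- (c) $\zeta$ has density $e^{-V}$ with $V\in C^2$ and $\kappa^{-2}I\preceq\nabla^2V\preceq I$.

Case (b) allows skewed errors of different shapes. Case (c) allows nonlinear dependence. The following special case of Assumption 2 gives a better constant.

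**Assumption 3** (Gaussian mixtures). Given random matrices $(\Sigma_0,\Sigma)$, the noise is $N(0,\Sigma)$. Moreover $0\preceq\Sigma_0\preceq\Sigma\preceq\kappa^2\Sigma_0$, and $g\Sigma_0g^T\overset d=\Sigma_0$ for all $g\in G$.

For example, let $\epsilon_i=\sigma_iu_i$, with $u_i$ i.i.d. from a Gaussian scale mixture such as the Student, Cauchy or Laplace law. Then one can take $\kappa$ to be the largest ratio $\sigma_i/\sigma_j$ within an orbit of $G$. For stationary Gaussian AR(1) noise with coefficient $\rho$, one can take $\kappa=(1+|\rho|)/(1-|\rho|)$ for every $G$.

Define

$$h_\kappa(u)=\begin{cases}\dfrac{2\kappa}{\kappa+1}\,\Phi\big(\Phi^{-1}(u)/\kappa\big),&u\le\frac12,\\[2mm] 1-\dfrac{2(1-u)}{\kappa+1},&u\ge\frac12,\end{cases}\qquad\qquad \bar h_\kappa(u)=\Phi\big(\Phi^{-1}(u\wedge\tfrac12)/\kappa\big).$$

Both functions are concave, and both equal $u^{1/\kappa^2+o(1)}$ as $u\to0$.

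**Theorem 2.** Let $M$ be as in Assumption 2. For every $n$ and every open convex set $D\subseteq\mathbb R^n$,

$$P(M_1\in D)\le h_\kappa(\gamma(D)).$$

For each half-space $D$, some such $M$ attains equality.

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** Fix any $n$, $p$, design $(X,Z)$, group $G$ and convex comparison.

- (a) Under Assumption 2 the test has profile $h_\kappa$. In particular, under $H_0$,
$$P(\hat p\le\alpha)\le e\,\frac{2\kappa}{\kappa+1}\,\Phi(-z_\alpha/\kappa).$$
- (b) Under Assumption 3 the test has profile $\bar h_\kappa$. That is, under $H_0$,
$$P(\hat p\le\alpha)\le e\,\Phi(-z_\alpha/\kappa)\qquad\text{and}\qquad P(\hat p=\alpha_0)\le\Phi(-z_{\alpha_0}/\kappa).$$

A group of order 20 used at the 5% level rejects only when $\hat p=\alpha_0$, so the factor $e$ is absent. Table 1 evaluates this bound.

**Table 1.** The bound $\Phi(-z_{\alpha_0}/\kappa)$ in percent, rounded. It holds for every design and sample size.

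| $\alpha_0$ | $\kappa^2=1$ | $1.2$ | $1.5$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $1/20$ | 5.0 | 6.7 | 9.0 | 12.2 | 20.5 |
| $1/100$ | 1.0 | 1.7 | 2.9 | 5.0 | 12.2 |
| $1/1000$ | 0.10 | 0.24 | 0.58 | 1.4 | 6.1 |

As $\kappa\downarrow1$, the exchangeable guarantees are recovered uniformly in $n$.

**Proposition 2.** Under Assumption 2 and $H_0$, CPT ($c=1$) and PALMRT ($c=2$) satisfy

$$P(\hat p\le\alpha)\le c\alpha+4(\kappa-1)^{1/3}.$$

### 4.2 Symmetric noise of arbitrary shape

The next result needs no Gaussian component. For $\theta\in[0,1]^n$, let $R^\theta$ have independent coordinates, where $R^\theta_i$ equals $\pm1$ with probability $\theta_i/2$ each and $0$ otherwise.

**Assumption 4** (Invariance after thinning). The noise is $m+s\circ x$, where $s$ is a vector of i.i.d. uniform signs independent of $(m,x)$. There is a function $\theta=\theta(m,x)\in[1/\Gamma,1]^n$ such that $m+R^\theta\circ x$ satisfies Assumption 1, where $R^\theta$ is drawn given $(m,x)$.

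**Theorem 4.** Let $r=2^{\lceil\log_2\Gamma\rceil}$. Under Assumption 4, every convex comparison has profile $u\mapsto u^{1/r}$. Thus, under $H_0$,

$$P(\hat p\le\alpha)\le e\,\alpha^{1/r}.$$

Assumption 4 holds whenever the $\epsilon_i$ are independent, symmetric about zero, and satisfy

$$P(\epsilon_i\in A)\le\Gamma\,P(\epsilon_j\in A) \tag{9}$$

for all Borel sets $A\not\ni0$ and all $i,j$ in the same orbit of $G$.

**Remark.** Condition (9) concerns one observation at a time. The joint likelihood ratio of $\epsilon$ and $g\epsilon$ may be exponentially large in $n$. The errors may be discrete and need not have a mean.

*Proof sketch.* Two conditionally independent copies of the noise both lie in a convex set $C$ with probability at least $P(\epsilon\in C)^2$, and then so does their midpoint. If the copies share their magnitudes and some of their signs, the midpoint is a thinned version of the noise. Each repetition can halve the retention probabilities.

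### 4.3 Linear processes and several coefficients

If no single innovation dominates the contrasts, neither symmetry nor a Gaussian component is needed.

**Proposition 3.** Let $\epsilon=Lu$, where the $u_i$ are independent with mean zero and variance one. Suppose $\Sigma_0\preceq LL^T\preceq\kappa^2\Sigma_0$ for a fixed invariant covariance $\Sigma_0$. For a linear comparison, put $w_g=L^Ta_g/\|L^Ta_g\|$, with $0/0=0$, and

$$\delta=\frac1{|G|}\sum_{g\in G}\sum_i|w_{gi}|^3\,E|u_i|^3.$$

Then under $H_0$, for an absolute constant $c_0$,

$$P(\hat p\le\alpha)\le e\,\Phi(-z_\alpha/\kappa)+c_0\,\alpha^{-3/2}\delta^{1/4}.$$

The exponent $1/\kappa^2$ also persists for statistics built from a fixed number of contrasts. This includes the permutation $F$-test in a one-way layout.

**Proposition 4.** Let $W\in\mathbb R^{n\times q}$ with $q\le n$ satisfy $W^TgZ=0$ for all $g$. Let $\varrho:\mathbb R^q\to\mathbb R$ be convex, and put $C_g=\{y:\varrho(W^Ty)>\varrho(W^Tg^{-1}y)\}$. Under Assumption 3 the test has profile

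$$h(u)=\kappa^{q+1}\,P\big(\kappa^2\chi^2_{q+1}>c_u\big),$$

where $c_u$ is the upper $u$-quantile of $\chi^2_{q+1}$.

### 4.4 Sharpness and calibration

Consider the *batch design*. It has $K+1$ batches of $\ell$ rows, $Z$ is an intercept, $X$ indicates batch $0$, and $G$ rotates the batches. Here CPT with $\eta=X$, RPT and PALMRT coincide: each ranks the sum of batch $0$ among the batch sums.

**Theorem 5.** For each of the three tests, take the supremum of $P(\hat p\le\alpha)$ under $H_0$ over all sample sizes, designs, groups and noise laws in a given class.

- (a) For Assumption 2, the supremum lies in $[\,h_\kappa(\alpha),\ e\,h_\kappa(\alpha)\,]$.
- (b) For Assumption 3, it lies in $[\,\Phi(-z_\alpha/\kappa),\ e\,\Phi(-z_\alpha/\kappa)\,]$.
- (c) For independent symmetric errors satisfying (9), it is at least $\Phi(-z_\alpha/\sqrt\Gamma)$. When $\Gamma$ is a power of two, it equals $\alpha^{1/\Gamma+o(1)}$ as $\alpha\to0$.

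All three lower bounds are approached in batch designs with independent errors, which are Gaussian in (b).

The lower bound in (b) is not peculiar to batch designs. On any design, it is approached by every test whose power is close to that of the $z$-test.

**Proposition 5.** Let $v$ be the unit vector in the direction of $(I-H^Z)X\neq0$. Let $\psi:\mathbb R^n\to[0,1]$ be a test with $E\psi(tv+\xi)\ge\Phi(t-z)-\delta$ for all $t\in\mathbb R$. If $b=0$, $\beta=0$ and $\epsilon\sim N(0,I+(\kappa^2-1)vv^T)$, then

$$E\psi(Y)\ge\Phi(-z/\kappa)-\delta.$$

**Remark** (Calibration). By Theorem 3, $e\,h_\kappa(\hat p)$ is a valid $p$-value under Assumption 2. It is at most $\alpha$ exactly when

$$\Phi^{-1}(1-\hat p)\ge\kappa z_{\alpha'},\qquad\alpha'=\frac{(\kappa+1)\alpha}{2e\kappa}.$$

Since $z_{\alpha'}/z_\alpha\to1$ as $\alpha\to0$, the correction multiplies the threshold on the normal scale by $\kappa$, to first order. Proposition 5 shows that this factor is also necessary for a test with the power curve of a $z$-test.

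The largest $\kappa$ at which a finding stays significant can be reported as a sensitivity value. For example, under Assumption 3, beating 99 random permutations is significant at 5% whenever $\kappa^2\le2$.

The last result shows that the main hypotheses cannot simply be dropped.

**Proposition 6.** Fix $K\ge1$, $\kappa>1$ and $\Gamma>1$ in the batch design.

- (a) There are errors $\sigma_iu_i$, with $u_i$ i.i.d. and symmetric and $\sigma_i\in[1,\kappa]$, for which $P(\hat p=\alpha_0)=1/2$.
- (b) There are independent mean-zero errors satisfying (9) for which $P(\hat p=\alpha_0)$ is arbitrarily close to one.
- (c) If batches are ranked by their sums of squares, there are Gaussian errors satisfying Assumption 3 for which $P(\hat p=\alpha_0)$ is arbitrarily close to one.

Thus a bound on scale ratios alone is insufficient, symmetry in Theorem 4 cannot be replaced by mean zero, and the statistic must be restricted.

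## 5 Conclusion

The Type I error of group permutation tests can be bounded by a quantity that does not accumulate over observations. Under bounded distortion, no design and no group is more fragile than a $z$-test with a misspecified variance, apart from an absolute constant. This includes groups chosen from the design to improve power, such as those of Li, Zhou and Zhang (2026).

Three points remain unsettled. We have not determined the best constant between $1$ and $e$ in Theorem 5. When $\Gamma$ is not a power of two, the exponent in Theorem 4 is within a factor of two of the lower bound but does not match it. Finally, the $F$-statistic version of PALMRT in Guan (2024) is not a convex comparison, and our results do not cover it.

---

# Supplementary material

Section A reviews related work. Section B proves the reduction to convex sets, Section C the upper bounds, and Section D the lower bounds.

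## A Literature review

### A.1 Permutation tests without exchangeability

Unequal variances have long been known to distort the level of permutation tests (Boik 1987; Romano 1990). Our lower bound $\Phi(-z_\alpha/\kappa)$ is the familiar limit for a very unbalanced two-sample problem. Studentization restores the level asymptotically under regularity conditions (Chung and Romano 2013; DiCiccio and Romano 2017; D'Haultfœuille and Tuvaandorj 2024).

Another approach assumes a different exact symmetry, such as sign symmetry (Halkiewicz 2026) or multi-way exchangeability (Guo, Toulis and Wang 2026). We instead keep the test and bound its error when its symmetry fails. The closest results of that kind are the total variation bounds of Barber et al. (2023) and Li, Zhou and Zhang (2026).

For the normal-theory $t$-test, bounds in terms of the eigenvalues of the covariance go back to Watson (1955) and Vinod (1976). Reporting a sensitivity parameter follows Rosenbaum (2002).

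### A.2 Origins of the techniques

Step 1 in Section B is the extreme case of the tournament count of Barber et al. (2021) and Guan (2024).

The proof of Theorem 2 uses Ehrhard's inequality and the equation satisfied by $\Phi^{-1}$ of the heat flow, which appears in Borell (2003). Evaluating a value function along a martingale with a different volatility is an idea from El Karoui, Jeanblanc-Picqué and Shreve (1998). The half-line case of Theorem 2 is the known tail formula for the G-normal distribution (Peng and Zhou 2020). Its extremal process is the oscillating Brownian motion of Keilson and Wellner (1978).

Comparing random signs with sparser random signs, as in Theorem 4, is classical for hyperplanes (Kahn, Komlós and Szemerédi 1995).

## B Proof of Theorem 1

Under $H_0$ we may replace $Y$ by $\epsilon$. Write $1/\alpha=N+1+t$, with an integer $N\ge1$ and $0\le t<1$. Let $g_1,\dots,g_N$ be i.i.d. uniform on $G$ and independent of the noise vectors. Put $\mathcal C=\bigcap_{k\le N}C_{g_k}$.

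**Step 1: $P(\epsilon^\circ\in\mathcal C)\le1/(N+1)$.** Let $\pi_0,\dots,\pi_N$ be i.i.d. uniform on $G$ and independent of $\epsilon^\circ$. Define

$$E_i=\{\pi_i^{-1}\epsilon^\circ\in C_{\pi_i^{-1}\pi_j}\text{ for all }j\ne i\}.$$

Given $\pi_i$, the elements $\pi_i^{-1}\pi_j$ with $j\ne i$ are i.i.d. uniform. They are independent of $\pi_i^{-1}\epsilon^\circ$, which has the law of $\epsilon^\circ$. Hence $P(E_i)=P(\epsilon^\circ\in\mathcal C)$.

Suppose $E_i$ and $E_j$ both occur for some $i\ne j$. Put $y=\pi_i^{-1}\epsilon^\circ$ and $g=\pi_i^{-1}\pi_j$. Then $y\in C_g$ and $g^{-1}y\in C_{g^{-1}}$, contradicting (6). The $N+1$ events are therefore disjoint, which proves the claim.

Now apply (7) given $g_1,\dots,g_N$, and then Jensen's inequality:

$$P(\epsilon\in\mathcal C)\le h\big(1/(N+1)\big). \tag{10}$$

**Step 2: the $p$-value.** We claim that

$$(1-\alpha)^NP(\hat p\le\alpha)\le P(\epsilon\in\mathcal C). \tag{11}$$

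For (4), this follows from $P(\epsilon\in\mathcal C\mid\epsilon)=(1-\hat p)^N$.

For (5), we may assume $\alpha\ge1/(K+1)$, so that $N\le K$. Select $N$ of the $K$ draws uniformly without replacement. The selected draws are again i.i.d. uniform and independent of $\epsilon$. On $\{\hat p\le\alpha\}$, the number $J$ of draws with $\epsilon\notin C_{g_k}$ satisfies

$$J\le\alpha(K+1)-1\le\alpha(K-i)\qquad\text{for }0\le i<N.$$

The selection avoids these draws with conditional probability $\prod_{i<N}\big(1-J/(K-i)\big)\ge(1-\alpha)^N$. This proves (11).

**Step 3: the constant.** Concavity and $h(0)\ge0$ give $h(1/(N+1))\le(1+t/(N+1))\,h(\alpha)$. By (10) and (11),

$$P(\hat p\le\alpha)\le\Big(1+\frac1{N+t}\Big)^N\Big(1+\frac t{N+1}\Big)h(\alpha)\le\exp\Big(\frac N{N+t}+\frac t{N+t}\Big)h(\alpha)=e\,h(\alpha).$$

**Step 4: the smallest value.** For (5), use (10) with $K$ in place of $N$.

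For (4), note that $C_I=\emptyset$ by (6). Thus $\hat p=1/|G|$ exactly when $\epsilon\in C:=\bigcap_{g\ne I}C_g$. By (6), $C\cap gC=\emptyset$ for $g\ne I$, so the $|G|$ translates of $C$ are disjoint. Hence $P(\epsilon^\circ\in C)\le1/|G|$, and (7) completes the proof. ∎

## C Proofs of the upper bounds

We use Ehrhard's (1983) inequality. For nonempty open convex sets $D_0,D_1$ and $\lambda\in(0,1)$, it states that

$$\Phi^{-1}\big(\gamma(\lambda D_0+(1-\lambda)D_1)\big)\ge\lambda\,\Phi^{-1}(\gamma(D_0))+(1-\lambda)\,\Phi^{-1}(\gamma(D_1)).$$

**Lemma 1.** Let $D$ be open and convex, with $\emptyset\ne D\ne\mathbb R^n$. Then $f_D(x)=\Phi^{-1}(P(x+\xi\in D))$ is finite, smooth and concave, and $\|\nabla f_D\|\le1$.

*Proof.* The set $D$ contains a ball and lies in a half-space. So the probability lies in $(0,1)$, and it is smooth in $x$. Concavity is Ehrhard's inequality for two translates of $D$.

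For a unit vector $v$,

$$\Phi'(f_D(x))\,v^T\nabla f_D(x)=E\big[v^T\xi\,\mathbb 1\{x+\xi\in D\}\big].$$

Among events of probability $\Phi(f_D(x))$, the right side is largest for $\{v^T\xi>-f_D(x)\}$, where it equals $\Phi'(f_D(x))$. ∎

### C.1 Proof of Theorem 2

Put $\Psi(y)=h_\kappa(\Phi(y))$. Then

$$\Psi'(y)=\frac2{\kappa+1}\begin{cases}\Phi'(y/\kappa),&y\le0,\\ \Phi'(y),&y\ge0.\end{cases}$$

The ratio $\Psi'/\Phi'$ is nonincreasing, so $h_\kappa$ is concave. The function $\bar h_\kappa$ is proportional to $h_\kappa$ on $[0,1/2]$ and constant afterwards, so it is concave too.

Moreover $\Psi\in C^2$, with $\Psi''=-y\Psi'/\kappa^2$ for $y\le0$ and $\Psi''=-y\Psi'$ for $y\ge0$. Therefore

$$y\Psi'(y)+a\Psi''(y)\le0\qquad\text{for all }y\in\mathbb R,\ a\in[1,\kappa^2]. \tag{12}$$

Equality holds if $y\le0$ and $a=\kappa^2$, or if $y\ge0$ and $a=1$.

**The inequality.** We may assume $\emptyset\ne D\ne\mathbb R^n$. For $t<1$, let

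$$f(t,x)=\Phi^{-1}\big(P(x+\sqrt{1-t}\,\xi\in D)\big).$$

By Lemma 1 and rescaling, $\nabla^2f\preceq0$. Since $\Phi(f)$ solves the backward heat equation,

$$\partial_tf+\tfrac12\Delta f=\tfrac12f\,\|\nabla f\|^2.$$

By Itô's formula, the drift of $U_t=\Psi(f(t,M_t))$ is

$$\tfrac12\Psi'(f)\operatorname{tr}\big((A_t-I)\nabla^2f\big)+\tfrac12\Big(f\,\Psi'(f)\,\|\nabla f\|^2+\Psi''(f)\,\nabla f^TA_t\nabla f\Big). \tag{13}$$

The first term is nonpositive because $A_t-I\succeq0$ and $\nabla^2f\preceq0$. The second is nonpositive by (12), because $\nabla f^TA_t\nabla f=a\|\nabla f\|^2$ for some $a\in[1,\kappa^2]$.

Thus $U$ is a bounded local supermartingale on $[0,1)$, and hence a supermartingale. Since $D$ is open and $M$ is continuous, $U_t\to1$ as $t\uparrow1$ on the event $\{M_1\in D\}$. Fatou's lemma gives

$$P(M_1\in D)\le U_0=h_\kappa(\gamma(D)).$$

**Equality.** By rotation we may take $D=\{x:x_1>z\}$. Let the coordinates other than the first be independent Brownian motions. It then suffices to treat $n=1$.

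Let $M$ be a weak solution of $dM_t=\sigma(M_t)\,dB_t$, with $\sigma=\kappa$ on $(-\infty,z)$ and $\sigma=1$ on $[z,\infty)$. Such a solution is obtained by a time change of Brownian motion.

Here $f(t,x)=(x-z)/\sqrt{1-t}$, so both terms of (13) vanish and $U$ is a martingale. The inequality just proved, applied to short intervals around $z$, shows that $P(M_1=z)=0$. Hence $U_t\to\mathbb 1\{M_1>z\}$ almost surely, and $P(M_1>z)=U_0$. ∎

### C.2 Proof of Theorem 3

Let $C$ be an intersection of sets $C_g$. It is an open convex cone that does not contain $0$. By Theorem 1, it suffices to verify (7).

**(a)** Let $\epsilon^\circ=m+S\xi$ and $D=\{x:m+Sx\in C\}$. The set $D$ is open, convex and determined by $\mathcal F_0$. The supermartingale argument of Section C.1 gives $P(M_1\in D\mid\mathcal F_0)\le h_\kappa(\gamma(D))$. By Jensen's inequality,

$$P(\epsilon\in C)\le h_\kappa(E\gamma(D))=h_\kappa(P(\epsilon^\circ\in C)).$$

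**(b)** Let $S=\Sigma_0^{1/2}$ and $\epsilon^\circ=S\xi$, which is invariant. Condition on $(\Sigma_0,\Sigma)$. These matrices have the same range, so $\Sigma=SAS$ for some $A$ with $I\preceq A\preceq\kappa^2I$. We may therefore write $\epsilon=S(\xi+\zeta)$, with $\zeta\sim N(0,A-I)$ independent of $\xi$.

The set $D=\{x:Sx\in C\}$ is convex and omits $0$. It is therefore disjoint from $-D$, and $\gamma(D)\le1/2$. If $D\ne\emptyset$, put $a=\nabla f_D(0)$. By Lemma 1 and $f_D(0)\le0$,

$$P(\xi+\zeta\in D)\le E\,\Phi\big(f_D(0)+a^T\zeta\big)=\Phi\bigg(\frac{f_D(0)}{\sqrt{1+a^T(A-I)a}}\bigg)\le\Phi\big(f_D(0)/\kappa\big)=\bar h_\kappa(\gamma(D)).$$

The same bound is trivial if $D=\emptyset$. Jensen's inequality removes the conditioning. ∎

### C.3 Proof of Proposition 1

**(a)** Let $B$ be a Brownian motion independent of $(m,S)$, and let $\mathcal F_t$ be generated by $(m,S)$ and $B$ up to time $t$. Put $T_t(x)=E\,T(x+\sqrt{1-t}\,\xi)$. Then $M_t=T_t(B_t)$ is a continuous martingale from $0$ to $T(B_1)$. It satisfies $dM_t=J_t\,dB_t$, where $J_t$ is the Jacobian of $T_t$ at $B_t$.

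Averaging preserves both hypotheses on $T$. Hence $\|J_t\|_{\rm op}\le\kappa$ and $x^TJ_tx\ge\|x\|^2$ for all $x$. It follows that $\|x\|\le\|J_t^Tx\|\le\kappa\|x\|$, which is $I\preceq J_tJ_t^T\preceq\kappa^2I$.

**(b)** Apply (a) with $T(x)_i=F_i^{-1}(\Phi(x_i))$.

**(c)** We use Caffarelli's theorem (Caffarelli 2000; see Chewi and Pooladian 2023 for this form). If $\nabla^2V_0\preceq aI$ and $\nabla^2V_1\succeq a'I$ with $a,a'>0$, then the Brenier map from the density $e^{-V_0}$ to the density $e^{-V_1}$ is $\sqrt{a/a'}$-Lipschitz.

So the map $T$ from $\gamma$ to $e^{-V}$ is $\kappa$-Lipschitz, and its inverse is $1$-Lipschitz. These two maps are the gradients of conjugate convex functions. Hence $T$ is the gradient of a $1$-strongly convex function, and (a) applies. ∎

### C.4 Proof of Proposition 2

By Lévy's characterization, $B_t=\int_0^tA_s^{-1/2}\,dM_s$ is a Brownian motion independent of $\mathcal F_0$. So $\epsilon^\circ=m+SB_1$ is invariant. Let $\hat p^\circ$ be its $p$-value, computed with the same group elements as $\hat p$. The guarantees under Assumption 1 give $P(\hat p^\circ\le t)\le ct$ for all $t$ (Lei and Bickel 2021; Guan 2024; Li, Zhou and Zhang 2026).

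If $\kappa=1$, then $\epsilon=\epsilon^\circ$ and we are done. Otherwise put $s=(\kappa-1)^{1/3}$. Since $M_1-B_1=\int_0^1(A_t^{1/2}-I)\,dB_t$, every $\mathcal F_0$-measurable unit vector $v$ satisfies $E\big(v^T(M_1-B_1)\big)^2\le s^6$.

Fix $g$. If $S^Ta_g=0$, then $a_g^T\epsilon=a_g^T\epsilon^\circ$. Otherwise take $v=S^Ta_g/\|S^Ta_g\|$. The event $\{a_g^T\epsilon^\circ\le0<a_g^T\epsilon\}$ then requires one of two things. Either $v^TB_1$ lies in an $\mathcal F_0$-measurable interval of length $s^2$, or $|v^T(M_1-B_1)|>s^2$. So the event has probability at most $s^2+s^2$.

Averaging over $g$ gives $E(\hat p^\circ-\hat p)_+\le2s^2$. By Markov's inequality,

$$P(\hat p\le\alpha)\le P(\hat p^\circ\le\alpha+s)+2s\le c\alpha+4s.\qquad∎$$

### C.5 Proof of Theorem 4

**Lemma 2.** If $D$ is convex and $\theta_i/2\le\theta_i'\le\theta_i$ for all $i$, then $P(R^{\theta'}\in D)\ge P(R^\theta\in D)^2$.

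*Proof.* Label the coordinates independently. Coordinate $i$ is

- *zero* with probability $1-\theta_i$,
- *shared* with probability $2\theta_i'-\theta_i$,
- *free* with probability $2(\theta_i-\theta_i')$.

Define two vectors $R$ and $\tilde R$. Both vanish on the zero coordinates. They have a common uniform sign on each shared coordinate, and independent uniform signs on each free coordinate.

Each vector has the law of $R^\theta$. Given the labels and the shared signs, the two are i.i.d. Jensen's inequality therefore gives $P(R\in D,\ \tilde R\in D)\ge P(R^\theta\in D)^2$.

The midpoint $(R+\tilde R)/2$ has independent symmetric coordinates in $\{-1,0,1\}$. Coordinate $i$ is nonzero with probability $(2\theta_i'-\theta_i)+(\theta_i-\theta_i')=\theta_i'$. So the midpoint has the law of $R^{\theta'}$, and it lies in $D$ whenever $R$ and $\tilde R$ do. ∎

Let $C$ be open and convex, and write $r=2^j$. Condition on $(m,x)$ and put $D=\{u:m+u\circ x\in C\}$. Apply Lemma 2 along the sequence $\theta^{(k)}_i=\max(\theta_i,2^{-k})$, for $k=0,\dots,j$. This sequence starts at $(1,\dots,1)$ and ends at $\theta$. Hence

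$$P(s\in D)\le P(R^\theta\in D)^{1/r}.$$

Jensen's inequality gives (7) with $h(u)=u^{1/r}$ and $\epsilon^\circ=m+R^\theta\circ x$, so Theorem 1 applies.

Now suppose the errors are independent and symmetric and satisfy (9). Take $m=0$ and $x_i=|\epsilon_i|$. Let $f_i$ be the density of $x_i$ on $(0,\infty)$ with respect to a common dominating measure. For $x_i>0$, put

$$\theta_i=\min_jf_j(x_i)/f_i(x_i),$$

with the minimum over the orbit of $i$. For $x_i=0$, put $\theta_i=1$.

By (9), $\theta_i\in[1/\Gamma,1]$ almost surely. The variables $R^\theta_ix_i$ are independent and symmetric. On $(0,\infty)$ their absolute values have density $\min_jf_j$, which depends only on the orbit. So the thinned vector is invariant. ∎

### C.6 Proof of Proposition 3

Take $N$ and $\mathcal C$ as in Section B, and condition on $g_1,\dots,g_N$. Write $w_k=w_{g_k}$. If some $w_k$ is zero, then $P(\epsilon\in\mathcal C)=0$.

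Otherwise fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $s>0$, put $F(x)=\prod_k\omega(w_k^Tx/s)$. Below, $c_1$ and $c_2$ are absolute constants. We have

$$|\partial_i^3F|\le c_1s^{-3}\Big(\sum_k|w_{ki}|\Big)^3\le c_1s^{-3}N^2\sum_k|w_{ki}|^3.$$

Replace the $u_i$ by standard Gaussian variables one at a time, and expand $F$ to second order. Since $E|u_i|^3\ge1$,

$$P(\epsilon\in\mathcal C)\le EF(u)\le EF(\xi)+c_2s^{-3}N^2\sum_{k,i}|w_{ki}|^3E|u_i|^3.$$

Also $EF(\xi)\le P(L\xi\in\mathcal C)+Ns$. Now average over $g_1,\dots,g_N$, and apply Section C.2(b) and (10) to $L\xi$:

$$P(\epsilon\in\mathcal C)\le\bar h_\kappa\big(1/(N+1)\big)+Ns+c_2s^{-3}N^3\delta.$$

Take $s=N^{1/2}\delta^{1/4}$, or let $s\downarrow0$ if $\delta=0$. Steps 2 and 3 of Section B finish the proof, since $N\le1/\alpha$ and $(1-\alpha)^{-N}\le e$. ∎

### C.7 Proof of Proposition 4

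The sets $C_g$ form a comparison, and each is convex on every translate of $\ker W^T$. Let $C$ be an intersection of them.

As in Section C.2(b), condition on $(\Sigma_0,\Sigma)$ and write $\epsilon=S\zeta$, with $\zeta\sim N(0,A)$ and $I\preceq A\preceq\kappa^2I$. Let $D=\{x:Sx\in C\}$. Choose orthonormal coordinates $(x_1,x_2)\in\mathbb R^q\times\mathbb R^{n-q}$ in which $W^TSx$ depends only on $x_1$. Then each slice $D(x_1)$ is open and convex.

Put $f(x_1)=\Phi^{-1}(\gamma(D(x_1)))$ and $a(x_1)=\nabla f_{D(x_1)}(0)$, with $a(x_1)=0$ when $f(x_1)$ is infinite.

The conditional covariance of $\zeta_2$ given $\zeta_1$ is $((A^{-1})_{22})^{-1}\succeq I$. So $\zeta_2=\mu+\xi_2$, where $\xi_2$ is standard Gaussian and independent of $(\zeta_1,\mu)$. Let $\xi_0$ be a further independent standard normal variable, and put

$$\tau=a(\zeta_1)^T\zeta_2+\sqrt{1-\|a(\zeta_1)\|^2}\;\xi_0.$$

By Lemma 1,

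$$P(\zeta\in D)\le E\,\Phi\big(f(\zeta_1)+a(\zeta_1)^T\mu\big)=P\big(\tau>-f(\zeta_1)\big).$$

The set $D^*=\{(x_1,t):t>-f(x_1)\}\subseteq\mathbb R^{q+1}$ satisfies $\gamma(D^*)=\gamma(D)$, by Fubini's theorem.

The density of $(\zeta_1,\tau)$ at $(x_1,t)$ equals that of the Gaussian vector obtained by freezing $a$ at $a(x_1)$. The covariance of that vector lies between $I$ and $\kappa^2I$. Hence the density is at most $\kappa^{q+1}$ times the $N(0,\kappa^2I_{q+1})$ density.

By the Neyman–Pearson lemma, among sets of standard Gaussian measure $u$, the complement of a centered ball has the largest $N(0,\kappa^2I_{q+1})$ measure. This largest measure is concave and nondecreasing in $u$. Thus $P(\zeta\in D)\le h(\gamma(D))$. Jensen's inequality and Theorem 1 complete the proof. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 5

The upper bounds are Theorems 3 and 4. In the batch design, let $T_j$ be the sum of batch $j$ divided by $\sqrt\ell$. Then

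$$\hat p=\frac{1+\#\{j\ge1:T_j\ge T_0\}}{K+1}.$$

Suppose $T_1,T_2,\dots$ are i.i.d. standard normal and independent of $T_0$. Then $\hat p\to1-\Phi(T_0)$ almost surely as $K\to\infty$, so

$$\liminf_{K\to\infty}P(\hat p\le\alpha)\ge P(T_0>z_\alpha). \tag{14}$$

**(a)** Take $\ell=1$. Let $T_0$ be the terminal value of the extremal martingale of Section C.1 with $z=z_\alpha$. Then $P(T_0>z_\alpha)=h_\kappa(\alpha)$.

**(b)** Use independent Gaussian errors, with variance $\kappa^2$ in batch $0$ and variance $1$ elsewhere. Then $P(T_0>z_\alpha)=\Phi(-z_\alpha/\kappa)$.

**(c)** In batch $0$, let the errors be $\pm\sqrt\Gamma$ with equal probabilities. In the other batches, let them be $\pm\sqrt\Gamma$ with probability $1/(2\Gamma)$ each, and $0$ otherwise. Condition (9) holds.

As $\ell\to\infty$ with $K$ fixed, $(T_0,\dots,T_K)$ converges in law to the vector in (b) with $\kappa^2=\Gamma$. That vector has no ties almost surely, so the law of $\hat p$ converges as well. Now apply (14). Finally, $\log\Phi(-z_\alpha/\sqrt\Gamma)/\log\alpha\to1/\Gamma$ as $\alpha\to0$. ∎

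### D.2 Proof of Proposition 5

Write $Y=\sqrt{\kappa^2-1}\,\xi_0v+\xi$, with $\xi_0$ standard normal and independent of $\xi$. Conditioning on $\xi_0$ gives

$$E\psi(Y)\ge E\,\Phi\big(\sqrt{\kappa^2-1}\,\xi_0-z\big)-\delta=\Phi(-z/\kappa)-\delta.\qquad∎$$

### D.3 Proof of Proposition 6

**(a)** Take $\ell=1$ and uniform signs $u_i$. Use scale $\kappa$ in batch $0$ and scale $1$ elsewhere. Batch $0$ is strictly largest exactly when its sign is positive.

**(b)** For $t\ge1$, let an error equal $1$ with probability $\lambda$, equal $-t$ with probability $\lambda/t$, and equal $0$ otherwise. Use $\lambda=1/4$ in batch $0$ and $\lambda=1/(4\Gamma)$ elsewhere. The errors have mean zero and satisfy (9).

For large $\ell$, batch $0$ has the most ones with probability close to one. For this $\ell$ and large $t$, the value $-t$ does not occur with probability close to one.

**(c)** Use the errors of Theorem 5(b). As $\ell\to\infty$, the mean square tends to $\kappa^2$ in batch $0$ and to $1$ in every other batch. ∎
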